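\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\Prog{\mathcal P}
\newcommand\CT{\mathcal C}
\newcommand\ras{\twoheadrightarrow}
\newcommand\Pre{\operatorname{Pre}}
\newcommand\st[1]{\langle #1\rangle}
\renewcommand\AA{\mathbb A}
\newcommand\BB{\mathbb B}
\newcommand\CC{\mathbb C}
\newcommand\DD{\mathbb D}
\newcommand\EE{\mathbb E}
\newcommand\FF{\mathbb F}
\newcommand\GG{\mathbb G}
\newcommand\HH{\mathbb H}
\newcommand\JJ{\mathbb J}
\newcommand\KK{\mathbb K}
\newcommand\NN{\mathbb N}
\newcommand\OO{\mathbb O}
\newcommand\WW{\mathbb W}
\newcommand\ZZ{\mathbb Z}

\title{A direct proof of confluence for rule-decreasing\\ Constraint Handling Rules}
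\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite program of Constraint Handling Rules (CHR) is rule-decreasing if it has a terminating part whose critical peaks join within that part, and if its other critical peaks are decreasing for a preorder on rules that puts this part strictly below the rest. Haemmerl\'e showed that such programs are confluent by a reduction to van Oostrom's decreasing diagrams theorem. We give a short direct proof, by ordinary induction on the rank of a rule. The base case is Newman's lemma, and the induction step is the diamond property of a quotient. The proof uses neither the decreasing diagrams theorem nor a multiset or path order. Run over the ordinals, the same induction proves the decreasing diagrams theorem for any wellfounded preorder of labels.
\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) is a language in which guarded rules transform a multiset of atoms in the presence of built-in constraints \citep{Fruehwirth98}. Several rules may apply to one state, and a choice between them is never undone. One therefore wants programs to be confluent: two computations from the same state can always be brought together again.

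For terminating programs it is enough to join the critical peaks \citep{AFM99}. Without termination, it is enough to join them in at most one step on each side \citep{HF07,RT07}. The main result of \citet{Haemmerle12} contains both criteria. It states that \emph{rule-decreasing} programs are confluent. In such a program, a terminating part joins its own critical peaks. Every other critical peak closes by a decreasing diagram, for a preorder on rules that puts the terminating part strictly below the rest.

\begin{example}[Dining philosophers, after \citealp{Haemmerle12}]
Consider the rules
\[
\begin{array}{lclcl}
\mathit{eat}&@& t(x,y,i),f(x),f(y)&\Longleftrightarrow& e(x,y,i+1)\\
\mathit{thk}&@& e(x,y,i)&\Longleftrightarrow& f(x),f(y),t(x,y,i).
\end{array}
\]
Two neighbours competing for a fork give a peak that closes by $\mathit{thk},\mathit{eat},\mathit{thk}$ on both sides. This diagram is decreasing when $\mathit{thk}\prec\mathit{eat}$. If we identify states connected by $\mathit{thk}$ steps, it becomes a diamond, with one step on each side.
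\end{example}

Haemmerl\'e's proof relabels the steps of the terminating part by their source states, orders states and rules together, and checks by cases that all local peaks are decreasing. The passage from local peaks to confluence is then left to the theorem of \citet{vanOostrom94}. The original proof of that theorem assigns a multiset to each reduction by the lexicographic maximum measure, shows that decreasing diagrams can be pasted, and concludes by induction in a multiset order. Later proofs analyse infinite tilings \citep{KOV00}, or construct a wellfounded order on conversions that decreases whenever a peak is filled \citep{JvO09,FvO13}. Induction along well-ordered labels goes back to the weak diamond property of \citet{deBruijn78}, a criterion of the same strength \citep{EK13}.

We also argue by induction on labels, and we follow the hint in the example: collapse the smaller rules, and look for the diamond property in the quotient. The obstacle is that two steps leaving one class need not leave the same state, so they need not form a local peak. To remove it, call a set of states \emph{stable} if, whenever a rule leads out of it, strictly smaller rules lead back in. We prove, for rule-decreasing programs and one rank at a time, that
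\begin{center}
\emph{two stable sets that meet the same convertibility class intersect.}
\end{center}
At each rank this statement provides the common source needed for the next rank. At the top rank it gives confluence, because the reducts of a state form a stable set. We are not aware of an earlier use of this invariant.

Section~\ref{sec:main} contains the proof. One short lemma (Lemma~\ref{lem:meet}) replaces the relabeling, its case analysis, and the whole proof of the decreasing diagrams theorem. We keep only the standard classification of the local peaks of CHR, on which Haemmerl\'e's proof also relies. For completeness it is verified in the appendix. Section~\ref{sec:general} extends the induction to arbitrary wellfounded labelings.

\section{Preliminaries on abstract confluence}

Given a binary relation $\to$, we write $\gets$ for its converse, $\to^=$ for its reflexive closure, and $\ras$ for its reflexive-transitive closure. If $a\ras b$, then $b$ is a \emph{reduct} of $a$. An element with no outgoing step is a \emph{normal form}. \emph{Convertibility} is the least equivalence containing $\to$.

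A \emph{local peak} is a pair of steps $b\gets a\to c$. It is \emph{joinable} if $b$ and $c$ have a common reduct. The relation is \emph{locally confluent} if all local peaks are joinable, and has the \emph{diamond property} if each of them closes as $b\to d\gets c$. It is \emph{confluent} if any two reducts of an element have a common reduct, and \emph{terminating} if it has no infinite sequence of steps.

We use two textbook facts \citep{Newman42,Terese03}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $\to$ is terminating and locally confluent, each convertibility class contains exactly one normal form.
\item[(ii)] If $\to$ has the diamond property, convertible elements have a common reduct.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By wellfounded induction, each $a$ reduces to exactly one normal form: if $b\gets a\to c$, a common reduct of $b$ and $c$ shows that their unique normal forms agree. This normal form is unchanged by a step, so it is constant on each class.

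(ii) By induction on the length of a reduction, $a'\gets a\ras d$ implies $a'\ras d'\gets d$ for some $d'$. Having a common reduct with a fixed element is therefore preserved by forward steps. It is trivially preserved by backward steps.
\end{proof}

Let $(\to_\alpha)_{\alpha\in I}$ be a family of relations and $\preceq$ a preorder on $I$. We write $\beta\prec\alpha$ if $\beta\preceq\alpha$ but not $\alpha\preceq\beta$. The subscripts $\prec\alpha$ and $\preceq\alpha$ denote unions over the corresponding labels, and $\prec\alpha,\beta$ allows any label strictly below $\alpha$ or strictly below $\beta$. A local peak $b\gets_\alpha a\to_\beta c$ is \emph{decreasing} if there are reductions
\begin{equation}\tag{$\star$}\label{eq:star}
\begin{aligned}
b&\ \ras_{\prec\alpha}\ b'\ \to^=_{\preceq\beta}\ b''\ \ras_{\prec\alpha,\beta}\ d,\\
c&\ \ras_{\prec\beta}\ c'\ \to^=_{\preceq\alpha}\ c''\ \ras_{\prec\alpha,\beta}\ d.
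\end{aligned}
\end{equation}
This is van Oostrom's condition, in the variant that Haemmerl\'e takes from \citet{HM10}.

\section{Preliminaries on Constraint Handling Rules}

We work in the setting of \citet{Haemmerle12}.

\subsection{Syntax}

Fix a theory $\CT$ of built-in constraints, with equality. \emph{Atoms} are formed with separate, user-defined predicate symbols. Commas denote both multiset union and conjunction. If two lists of atoms have the same predicate symbols in the same order, $\AA\doteq\AA'$ equates their corresponding arguments. The prefix $\exists_{-\psi}$ quantifies all free variables except those of $\psi$.

A \emph{program} $\Prog$ is a finite set of named rules
\[
r\ @\ \KK\backslash\HH\Longleftrightarrow\GG\mid\BB;\CC .
\]
The kept head $\KK$, the removed head $\HH$ and the body $\BB$ are multisets of atoms, with $(\KK,\HH)$ nonempty. The guard $\GG$ and the built-in body $\CC$ are conjunctions of constraints. The \emph{local variables} of the rule are those absent from its heads.

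\subsection{Operational semantics}

The semantics is that of \citet{RBF09}. Consider triples $\st{\AA;\DD;\bar x}$ made of a multiset of atoms, a conjunction of constraints, and a finite set of \emph{global} variables. A \emph{state} is such a triple modulo the least equivalence satisfying:
\begin{enumerate}
\item[(E1)] $\st{\AA;\DD;\bar x}\equiv\st{\AA;\DD';\bar x}$ if $\CT\models\exists_{-(\AA,\bar x)}\DD\leftrightarrow\exists_{-(\AA,\bar x)}\DD'$;
\item[(E2)] $\st{\AA;\bot;\bar x}\equiv\st{\AA';\bot;\bar y}$;
\item[(E3)] $\st{\AA,p;\DD,p\doteq q;\bar x}\equiv\st{\AA,q;\DD,p\doteq q;\bar x}$ for atoms $p,q$;
\item[(E4)] $\st{\AA;\DD;\bar x}\equiv\st{\AA;\DD;\bar x\cup\{y\}}$ if $y$ is not free in $\AA,\DD$.
\end{enumerate}
The triples with unsatisfiable $\DD$ form a single state, the \emph{failed} state. The transitions from the other states are
\begin{equation}\label{eq:step}
\st{\KK,\HH,\EE;\GG,\DD;\bar x}\ \to_r\ \st{\KK,\BB,\EE;\GG,\CC,\DD;\bar x},
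\end{equation}
for any renamed copy of a rule $r\in\Prog$ whose local variables do not occur in $\EE,\DD,\bar x$. A set of rules is confluent, or terminating, if the union of its relations $\to_r$ is.\footnote{Applying \eqref{eq:step} to the failed state would only add a loop at that state, which would make every nonempty program non-terminating. The loop has no effect on joinability, decreasingness or confluence, so Theorem~\ref{thm:main} also holds if it is kept.}

\section{Confluence of rule-decreasing programs}\label{sec:main}

In this section we rank the rules, recall how critical peaks account for all local peaks, and prove the theorem by induction on the rank.

\subsection{Labels and ranks}

Each transition is labeled by its rule. The program is split as $\Prog=\Prog^i\uplus\Prog^c$ into \emph{inductive} and \emph{coinductive} rules; either part may be empty. A preorder $\preceq$ on the rules is \emph{admissible} if $s\prec r$ for all $s\in\Prog^i$ and $r\in\Prog^c$.

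Given an admissible preorder, let the \emph{rank} $|r|$ be $0$ if $r$ is inductive, and the number of rules $s\in\Prog$ with $s\preceq r$ otherwise. The coinductive rules are then exactly those of positive rank. By admissibility and transitivity,
\begin{equation}\label{eq:rank}
s\preceq r\ \text{ implies }\ |s|\le|r|,
\qquad
s\prec r\text{ and }|r|>0\ \text{ imply }\ |s|<|r|.
\end{equation}

\subsection{Critical peaks}

\begin{definition}[Critical peak]
For $j=1,2$, let $r_j\ @\ \KK_j\backslash\HH_j\Longleftrightarrow\GG_j\mid\BB_j;\CC_j$ be copies of rules of $\Prog$, possibly of the same rule, with no variable in common. Let $\bar y$ be the variables of their heads. Split the heads as $(\KK_j,\HH_j)=(\OO_j,\NN_j)$, and list the atoms of each $\OO_j$ in some order. Suppose that $\DD=(\OO_1\doteq\OO_2,\GG_1,\GG_2)$ is defined and satisfiable, and that $\OO_1\not\subseteq\KK_1$ or $\OO_2\not\subseteq\KK_2$. Then
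\[
\st{\KK_1,\BB_1,\NN_2;\DD,\CC_1;\bar y}
\gets_{r_1}\st{\NN_1,\OO_1,\NN_2;\DD;\bar y}\to_{r_2}
\st{\KK_2,\BB_2,\NN_1;\DD,\CC_2;\bar y}
\]
is a \emph{critical peak}.
\end{definition}

The next proposition is the usual critical pair analysis of CHR, combined with monotonicity \citep{AFM99,HF07}. It says that two steps either commute or arise from a critical peak placed in a context. It holds for every program and involves no order on rules. The appendix checks it from the definitions.

\begin{proposition}[Local peaks]\label{prop:peaks}
For every local peak $T_1\gets_{r_1}S\to_{r_2}T_2$, one of the following holds.
\begin{enumerate}
\item[(i)] $T_1\to^=_{r_2}T\gets^=_{r_1}T_2$ for some state $T$.
\item[(ii)] There are a critical peak $U_1\gets_{r_1}U\to_{r_2}U_2$ and a map $f$ on states such that $f(U_1)=T_1$, $f(U_2)=T_2$, and $V\to_rV'$ implies $f(V)\to^=_rf(V')$ for every rule $r$.
\end{enumerate}
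\end{proposition}

\subsection{Rule-decreasingness}

\begin{definition}[Rule-decreasing program]
A program is \emph{rule-decreasing} if, for some splitting and some admissible preorder:
\begin{itemize}
\item $\Prog^i$ is terminating;
\item every critical peak between inductive rules is joinable by inductive rules;
\item every critical peak involving a coinductive rule is decreasing.
\end{itemize}
\end{definition}

\begin{theorem}[\citealp{Haemmerle12}]\label{thm:main}
Every rule-decreasing program is confluent.
\end{theorem}

Fix a rule-decreasing program. The conditions on its critical peaks extend to all local peaks. Indeed, in case (i) of Proposition~\ref{prop:peaks} the closing steps already have the required form, and in case (ii) we apply $f$ to the reductions that close the critical peak. Thus:
\begin{enumerate}
\item[(H1)] the steps of rank $0$ form a terminating, locally confluent relation;
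\item[(H2)] every local peak containing a step of positive rank satisfies \eqref{eq:star}.
\end{enumerate}
From here on we use only \eqref{eq:rank}, (H1) and (H2). Let $\to_{\le n}$ be the union of the relations $\to_r$ with $|r|\le n$, and call its convertibility classes \emph{$n$-classes}.

\begin{definition}[Stable set]
A set $X$ of states is \emph{$n$-stable} if, whenever $x\in X$ and $x\to_r y$ with $|r|\le n$, there is $x'\in X$ with $y\ras_{\prec r}x'$.
\end{definition}

An $n$-stable set is clearly $m$-stable for every $m\le n$.

\begin{lemma}\label{lem:meet}
Two $n$-stable sets that meet the same $n$-class have a common element.
\end{lemma}

\begin{proof}
We use induction on $n$.

\medskip\noindent\emph{Base case.}
Let a $0$-stable set $X$ meet a $0$-class $A$. By termination, choose $x\in X\cap A$ from which no nonempty reduction of rank $0$ leads to $X$. Stability would extend any step of rank $0$ from $x$ to such a reduction, so $x$ is a normal form of $\to_{\le0}$. By (H1) and Lemma~\ref{lem:basic}(i), $A$ has only one normal form. Hence all $0$-stable sets that meet $A$ contain it.

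\medskip\noindent\emph{Induction step.}
Assume the lemma for $n$. Say \emph{class} for $n$-class, and call a step \emph{small} if its rank is at most $n$. A small step stays within a class. By \eqref{eq:rank}, all steps $\to_{\prec r}$ with $|r|\le n+1$ are small. For classes $A$ and $B$, define
\[
\Pre(B)=\{a\mid a\to^=_{\le n+1}b\text{ for some }b\in B\},
\qquad
A\Rightarrow B\ \text{ iff }\ A\text{ meets }\Pre(B).
\]
An element of $\Pre(B)$ either lies in $B$ or enters $B$ by a step of rank $n+1$.

\begin{enumerate}
\item \emph{$\Pre(B)$ is $n$-stable.}
Let $a\in\Pre(B)$ and let $a\to_s c$ be small. If $a\in B$, then $c\in B\subseteq\Pre(B)$. Otherwise there is a peak $b\gets_r a\to_s c$ with $b\in B$ and $|r|=n+1$. In its diagram \eqref{eq:star}, only the step from $c'$ to $c''$ can fail to be small. Hence $c''\in B$, and $c\ras_{\prec s}c'\in\Pre(B)$.

\item \emph{The relation $\Rightarrow$ has the diamond property.}
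Let $B\Leftarrow A\Rightarrow C$. By item~1 and the induction hypothesis, there is a state $a\in\Pre(B)\cap\Pre(C)$. If $a\in B$, then $B\Rightarrow C\Leftarrow C$, and the case $a\in C$ is symmetric. Otherwise there is a peak $b\gets_r a\to_s c$ with $b\in B$, $c\in C$ and $|r|=|s|=n+1$. In its diagram \eqref{eq:star}, only the two middle steps can fail to be small. Hence $B\Rightarrow D\Leftarrow C$, where $D$ is the class of $d$.

\item \emph{If an $(n+1)$-stable set $X$ meets $A$, and $A\Rightarrow B$, then $X$ meets $B$.}
By item~1 and the induction hypothesis, there is a state $x\in X\cap\Pre(B)$. Either $x\in B$, or $x\to_r b\in B$ with $|r|=n+1$. In the latter case stability leads from $b$ back to $X$ by small steps, and these stay in $B$.
\end{enumerate}

Now let two $(n+1)$-stable sets $X$ and $Y$ contain states $x$ and $y$ of the same $(n+1)$-class. The classes of $x$ and $y$ are convertible under $\Rightarrow$. By item~2 and Lemma~\ref{lem:basic}(ii), they have a common reduct $D$. By item~3, both $X$ and $Y$ meet $D$. By the induction hypothesis, $X$ and $Y$ intersect.
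\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b$ and $c$ be reducts of one state, and let $n$ bound all ranks. The set of reducts of $b$ and the set of reducts of $c$ are closed under transitions, hence $n$-stable. Both meet the $n$-class containing $b$ and $c$. By Lemma~\ref{lem:meet} they have a common element.
\end{proof}

\begin{example}
The strict inequality in the definition of stability is needed. Take the familiar system with steps $a\to_s a'$, $a'\to_s a$, $a\to_r b$ and $a'\to_r c$, where $s\prec r$. It is locally confluent but not confluent. The disjoint sets $\{a\}$ and $\{a'\}$ meet the same class of $\to_s$, and every $s$-step out of either can be undone, though only by $s$ itself. In item~1 above, strictness comes from the initial segment $c\ras_{\prec s}c'$ of \eqref{eq:star}.
\end{example}

\section{On arbitrary wellfounded labelings}\label{sec:general}

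Finiteness of the program served only to make the ranks integers. Adding a limit case to the induction gives the abstract theorem on which the original proof relied.

\begin{theorem}[\citealp{vanOostrom94,HM10}]
Let $(\to_\alpha)_{\alpha\in I}$ be a family of relations on a set, and let $\preceq$ be a preorder on $I$ whose strict part is wellfounded. If every local peak is decreasing, then the union of the family is confluent.
\end{theorem}

\begin{proof}
Define ordinal ranks by $|\alpha|=\sup\{|\beta|:\beta\prec\alpha\}+1$. Every rank is a successor, and \eqref{eq:rank} and (H2) hold. We prove Lemma~\ref{lem:meet} for all ordinals $n$. The $0$-classes are singletons, so the base case is trivial. The successor step is unchanged. Let $n$ be a limit. Two elements of an $n$-class are connected by finitely many steps, each of rank less than $n$. They therefore lie in one $m$-class for some $m<n$, and the lemma for $m$ applies. Confluence follows as in the proof of Theorem~\ref{thm:main}.
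\end{proof}

\section{Conclusion}

Rule-decreasingness was introduced as a common generalization of local confluence with termination and of strong confluence. Our proof shows that it can be justified by the two elementary facts behind those criteria: Newman's lemma is used once, for the inductive rules, and the diamond property is used once for each further rank. Stable sets connect one rank to the next.

Decreasing diagrams are now known to be complete for confluence at every cardinality \citep{EIR27}. Their soundness has been formalized along the lines of the original proof \citep{Zankl13}, and it would be worth seeing how much of that development the present argument saves.

\appendix
\section{Verification of the standard analysis of local peaks}

We prove Proposition~\ref{prop:peaks}. The first step is a form of the equivalence criterion of \citet{RBF09}.

\paragraph{Equivalent triples.}
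List the atoms of $\st{\AA;\DD;\bar x}$ in some order, and obtain $\ZZ$ from $\AA$ by replacing each argument with its own fresh variable. Call $\exists_{-(\ZZ,\bar x)}(\ZZ\doteq\AA\wedge\DD)$ the \emph{description} of the triple over $\ZZ$. All four axioms preserve failure, and (E1), (E3) and (E4) preserve descriptions up to equivalence in $\CT$. So equivalent non-failed triples, suitably ordered, have equivalent descriptions over the same $\ZZ$.

Conversely, two triples with equivalent descriptions over $\ZZ$ are equivalent. Use (E1) and (E3) to bring each to the form $\st{\ZZ;\ZZ\doteq\AA,\DD;\bar x}$. Rename its variables outside $\ZZ,\bar x$ to fresh ones by (E1). Enlarge the two sets of global variables to their union by (E4), and apply (E1).

In \eqref{eq:step}, apply a renaming $\rho$ onto fresh variables to all atoms and constraints, keep $\bar x$ global, and add $\bar x=\bar x\rho$ to $\DD\rho$. Neither description changes. Hence each transition has a \emph{fresh presentation}, in which no variable of the rule is global and the non-global variables avoid any prescribed finite set.

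\paragraph{Contexts.}
Given atoms $\FF$, constraints $\JJ$ and variables $\bar x$, put
\begin{equation}\label{eq:context}
f\st{\AA;\DD;\bar y}=\st{\AA,\FF;\DD,\JJ;\bar x},
\end{equation}
after renaming the non-global variables of the argument away from $\FF,\JJ,\bar x$. A failed argument has a failed image. If the argument has description $\varphi$ over $\ZZ$, the image has description $\exists_{-(\ZZ,\ZZ',\bar x)}(\varphi\wedge\ZZ'\doteq\FF\wedge\JJ)$ over $(\ZZ,\ZZ')$. So $f$ is well defined on states. It sends a fresh presentation of $V\to_rV'$ to another instance of \eqref{eq:step}, unless $f(V)$ is failed, in which case $f(V')$ is failed too. Thus $f(V)\to_r^=f(V')$.

\paragraph{Two transitions from one state.}
Take fresh presentations of the two steps of the peak:
\[
S=\st{\AA_j;\GG_j,\DD_j;\bar x},\qquad
\AA_j=(\KK_j,\HH_j,\EE_j),\qquad
T_j=\st{\KK_j,\BB_j,\EE_j;\GG_j,\CC_j,\DD_j;\bar x}.
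\]
By freshness and (E4), we may assume that they have the same global variables $\bar x$, and disjoint sets $\bar u_1,\bar u_2$ of other variables. Since $S$ is not failed, $\AA_1$ and $\AA_2$ can be ordered so that the two descriptions of $S$ are equivalent. Substituting the arguments of $\AA_1$ for those of $\ZZ$ gives
\[
\CT\models(\GG_1\wedge\DD_1)\rightarrow\exists\bar u_2\,(\AA_1\doteq\AA_2\wedge\GG_2\wedge\DD_2),
\]
and the same holds with the indices exchanged. By (E1), we may therefore replace $\GG_j,\DD_j$, in both $S$ and $T_j$, by
\[
\WW=(\AA_1\doteq\AA_2,\GG_1,\GG_2,\DD_1,\DD_2).
\]
In particular $\WW$ is satisfiable. Within $\WW$, the local variables of $r_j$ occur only in $\GG_j$.

Let $\OO_j$ list the atoms of $\AA_j$ at the positions used by both heads, and let $\NN_j$ be the other head atoms of $r_j$. Let $\FF$ be the atoms of $\AA_1$ at the positions used by neither head. By (E3),
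\[
T_1=\st{\KK_1,\BB_1,\NN_2,\FF;\WW,\CC_1;\bar x},\qquad
T_2=\st{\KK_2,\BB_2,\NN_1,\FF;\WW,\CC_2;\bar x}.
\]
There are two cases.
\begin{enumerate}
\item Suppose that $\OO_j\subseteq\KK_j$ for both $j$, which includes the case of no shared position. Write $\KK_j=(\OO_j,\KK_j')$, so that $\NN_j=(\KK_j',\HH_j)$. Replacing $\OO_1$ by $\OO_2$ in $T_1$, by (E3), exposes both heads of $r_2$. Hence
\[
T_1\to^=_{r_2}\st{\OO_2,\KK_1',\KK_2',\BB_1,\BB_2,\FF;\WW,\CC_1,\CC_2;\bar x},
\]
with equality if $T_1$ is failed. Symmetrically, $T_2$ reaches by $\to^=_{r_1}$ the same triple with $\OO_1$ in place of $\OO_2$. The two results are equivalent by (E3), which proves (i).

\item Otherwise $\OO_1$ and $\OO_2$ define a critical peak, because $(\OO_1\doteq\OO_2,\GG_1,\GG_2)$ is part of $\WW$ and so is satisfiable. Let $\JJ$ be the rest of $\WW$. The non-global variables of this critical peak are local variables of the two rules, so they do not occur in $\FF,\JJ,\bar x$. The map \eqref{eq:context} therefore sends its two ends to $T_1$ and $T_2$, which proves (ii).\qed
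\end{enumerate}

\end{document}
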